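# Selection with Adversarial Comparators: The Optimal Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select an item of a given rank from pairwise comparisons. The comparator is correct when two values differ by more than 1, and answers adaptively and adversarially otherwise. The smallest error that can be guaranteed in this model is 2. We prove that selecting any rank among $n$ items with error 2 and failure probability $\delta$ takes $\Theta(n\log(1/\delta))$ comparisons, for all $\exp(-n^{1/3})\le\delta\le1/3$. The lower bound holds for every error below 3, even for the maximum and even in expectation. The upper bound was previously known only for the maximum and the minimum. For the median, the best near-linear algorithm had error 4 and used $O(n\log n)$ comparisons. We also obtain error 3 with $O(n+n\log(1/\delta)/\log n)$ comparisons. Consequently, selection with linearly many comparisons and polynomially small failure probability is possible if and only if the allowed error is at least 3.

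## 1 Introduction

Learning from pairwise comparisons is a basic form of interactive learning. The learner presents two items to a judge and is told which one is better. Its goal is to identify the best item, or an item at a given quantile, with few queries.

Judges are often reliable only when the two items are clearly different. Ajtai et al. (2015) modeled this by a comparator that must be correct on values more than 1 apart and is unconstrained on closer pairs. Its answers on close pairs may depend on the whole history of the interaction.

One example is the evaluation of candidate responses by a human rater, who recognizes large differences in quality but whose choices between similar responses drift with what was shown earlier. Another is density estimation, where the Scheffé test identifies the better of two hypotheses only when their distances to the target differ enough (Devroye and Lugosi, 2001; Acharya et al., 2018).

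Error below 2 cannot be guaranteed in this model, even for the maximum. Ajtai et al. found the maximum with error 3, $O(n)$ comparisons and polynomially small failure probability. They asked whether error 2 is possible with linearly many comparisons. Acharya et al. (2018) achieved error 2 with $O(n\log(1/\delta))$ comparisons. This is linear for fixed $\delta$, but it becomes $n\log n$ at the confidence level of Ajtai et al. It remained open whether the factor $\log(1/\delta)$ is necessary.

Less was known for other ranks. Trevisan (2024) obtained error 4 with $O(n\log n)$ comparisons, leaving open whether $O(n)$ comparisons suffice for any constant error. We settle both questions through three results.

1. **A lower bound.** For every rank and every error below 3, any algorithm needs $\Omega(n\min\{\log(1/\delta),n^{1/3}\})$ comparisons in expectation (Theorem 1). The algorithm of Acharya et al. is therefore optimal, and the question of Ajtai et al. has a negative answer at polynomially small failure probability.

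2. **A matching algorithm for every rank.** Chain-Select has error 2 and uses $O(n\log(1/\delta))$ comparisons in the worst case (Theorem 2). For fixed $\delta$, it finds the median with the optimal error and linearly many comparisons.

3. **A threshold at error 3.** With error 3, every rank can be selected with $O(n)$ comparisons and failure probability $n^{-r}$, for any fixed $r$ (Theorem 3).

Table 1 compares these bounds with earlier ones.

**Table 1: Comparisons needed against an adaptive comparator, for $\exp(-n^{1/3})\le\delta\le1/3$.**

| Rank | Error | Failure probability | Previous upper bound | This paper |
|---|---|---|---|---|
| Maximum | $[2,3)$ | $\delta$ | $O(n\log(1/\delta))$ (Acharya et al.) | $\Theta(n\log(1/\delta))$ |
| Any | $[2,3)$ | $\delta$ | $O(n^{3/2})$ (Ajtai et al.) | $\Theta(n\log(1/\delta))$ |
| Any | $[3,4)$ | $n^{-2}$ | $O(n^{5/4})$ (Ajtai et al.) | $\Theta(n)$ |
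| Any | $4$ | $n^{-2}$ | $O(n\log n)$ (Trevisan) | $\Theta(n)$ |

## 2 Related Works

Ajtai et al. (2015) studied deterministic algorithms in depth. They sort with error 2 using $4n^{3/2}$ comparisons, and we use this algorithm on small sets. They also prove that deterministic maximum finding with error 2 needs $\Omega(n^{4/3})$ comparisons, as Shen et al. (2003) did for the equivalent problem of finding a king in a tournament. These lower bounds let the item with fewer wins prevail and choose the values after the run, so they do not apply to algorithms that may fail. Our construction includes a rule of this kind, but commits to the values in advance.

Acharya et al. (2018) distinguish adaptive comparators from those that fix all answers beforehand. Against the latter, quickselect finds the maximum with error 2, never fails, and uses fewer than $2n$ comparisons in expectation. Against the former, they combine random pivots with knock-out rounds. Our Chain routine is a version of their combination with a short analysis. We also use the case distinction of Ajtai et al. between many and few items near the target, and the strategy of narrowing to a small middle set (Floyd and Rivest, 1975).

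Gopi et al. (2020) and Trevisan (2024) study the number of rounds of interaction, which we do not optimize. Under independent comparison noise, selection has a different behavior: the median costs $\Theta(n\log n)$ comparisons even at constant confidence (Feige et al., 1994).

## 3 Problem Formulation

### 3.1 Adversarial Comparators

There are $n\ge2$ items with unknown real values $x_1,\dots,x_n$, fixed before the interaction. A query names two items, and the comparator declares a winner. The only constraint is

$$u\text{ beats }v\quad\Longrightarrow\quad x_u\ge x_v-1. \tag{1}$$

The comparator knows the values, the algorithm and the history. It does not know the algorithm's future random choices. Our upper bounds allow it to answer a repeated query inconsistently. Our lower bound uses only consistent comparators.

### 3.2 Approximate Selection

For a set $S$ of items, let $S_{(j)}$ be its $j$-th smallest value. Given a set $X$ and a rank $k$, the algorithm outputs an item $o\in X$. Its *error* is $|x_o-X_{(k)}|$. An algorithm is *$(\tau,\delta)$-correct* if its error is at most $\tau$ with probability at least $1-\delta$, for all values and all comparators.

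### 3.3 Notations

We write $\max S$ and $\min S$ for the extreme values in $S$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. When we refer to the rank of an item, ties are broken by index. The *mirror* of a routine is obtained by exchanging wins and losses, which amounts to negating all values. Logarithms are natural unless a base is shown. Throughout, $m_0$ is a sufficiently large absolute constant. We have not optimized constants.

## 4 Selection with the Optimal Error

We first give the lower bound. We then describe three routines, Chain, Split and Merge, and combine them into a matching algorithm.

### 4.1 Lower Bounds

**Proposition 1.** *Let $d$ be an integer with $1\le d\le n^{1/3}/200$. Suppose that, when all values are equal, a maximum-finding algorithm makes at most $dn/2$ comparisons in expectation against every comparator. Then there are values in $\{-1,0,1,2\}$ and a comparator for which its error is 3 with probability at least $e^{-170d}$.*

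*Proof Sketch.* We hide an item $y$ of value 2 and make the algorithm output an item of value $-1$. A typical item is compared only $O(d)$ times. If a constant fraction of the items have value 1, then with probability $e^{-O(d)}$ all items that beat $y$ can legally do so.

The difficulty is that every item of value 1 must beat the output, and the comparator does not know which item will be output. Every candidate must therefore lose to a constant fraction of the frequently compared items. This gives those items many wins, which could expose $y$. We use three colors to confine almost all wins of a candidate to one color, and we hide $y$ in a color that does not lose to it.

Finally, we give value $-1$ to an $e^{-O(d)}$ fraction of the items and surround them with decoys. This avoids losing a factor $1/n$ in the probability. The full proof is in Appendix B.1. ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for every rank $k$, every $\tau<3$ and every $\delta\in(0,1/3]$. Any $(\tau,\delta)$-correct algorithm makes, for some values and some comparator, at least*

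$$c_0\,n\min\{\log(1/\delta),\,n^{1/3}\}$$

*comparisons in expectation.*

**Remark 1.** Quickselect has linear expected cost against non-adaptive comparators. The factor $\log(1/\delta)$ in maximum finding is therefore caused entirely by adaptivity. Raising the cap $n^{1/3}$ by a polynomial factor would improve the exponent $4/3$ in the deterministic lower bound for finding a king.

### 4.2 Chain

A *strike round* on a set $S$ draws a uniformly random matching with $\lfloor|S|/2\rfloor$ pairs, compares each pair, and gives each loser one strike. Strike counts start at zero in every call of a routine.

> **Algorithm 1: Chain$(S,L)$**
>
> While $S\ne\emptyset$:
> 1. Run a strike round on $S$.
> 2. Draw a pivot $p$ uniformly from $S$. Compare it with every other item of $S$, and append it to the output list.
> 3. Delete $p$, the items that lost to $p$ in Step 2, and the items with $L$ strikes.

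**Lemma 1.** *For nonempty $S$, Chain makes at most $3L|S|$ comparisons and outputs $O(L\log(2|S|))$ pivots. Each pivot has beaten all earlier pivots. With probability at least $1-2^{-L}$, some pivot has value at least $\max S-1$.*

On this event, the last pivot has value at least $\max S-2$. Thus $3n\lceil\log_2(1/\delta)\rceil$ comparisons suffice for the maximum.

### 4.3 Split

To find the maximum, it is enough to protect one item from being discarded. For the median, every wrongly discarded item shifts the rank, and a union bound over all items would cost a factor $\log n$.

Split avoids this by asking for less. Let $t=X_{(k)}$. It sets aside a set $P$ whose values are at most $t+2$ and a set $Q$ whose values are at least $t-2$. These sets may contain items on the wrong side of $t$, which Merge will handle.

Let $m=|X|\ge m_0$ and let $L$ be an integer with $1\le L\le\sqrt m$. Define

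$$q=\frac km,\qquad \varepsilon=m^{-1/20},\qquad g=\lceil L\varepsilon^{-3}\rceil,\qquad \omega=\frac{\varepsilon^2}{4g},\qquad M=\Big\lceil\frac{L}{\varepsilon\omega^2}\Big\rceil .$$

Split uses three tools from Appendix A:

- Deterministic sorting with error 2 (Lemma 5).
- Marking the lowest and highest items of a group with linearly many comparisons (Lemma 6). We write $u\succeq v$ if $u=v$ or a path of wins recorded during the marking leads from $u$ to $v$.
- The routine Thin (Lemma 7). It deletes all but at most $\sqrt\varepsilon\,m$ items of a set, and deletes only items that have lost several random comparisons.

> **Algorithm 2: Split$(X,k,L)$**
>
> 1. Partition $X$ uniformly at random into groups of fixed sizes in $[g,2g)$. In a group of size $\gamma$, mark $\ell=\max\{0,\lfloor(q-\varepsilon)\gamma\rfloor\}$ items low and $\ell'=\max\{0,\lfloor(1-q-\varepsilon)\gamma\rfloor\}$ items high. Let $A$ be the set of low items and $B$ the set of high items.
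> 2. Draw $m$ independent uniform pairs $(u,v)\in X\times X$. Compare those with $u\in A$ and $v\in B$. Call such a pair an *inversion* if $u$ wins.
> 3. If there are fewer than $2\varepsilon^2m$ inversions, let $P$ be the set deleted by Thin from $A$, and let $Q$ be the set deleted by its mirror from $B$. Return $(P,C,Q)$, where $C=X\setminus(P\cup Q)$.
> 4. Otherwise take an inversion $(u,v)$. Sort $\{z:z\succeq u\}$ with error 2 and let $w$ be its first item. Sort $\{z:v\succeq z\}$ with error 2 and let $w'$ be its last item. Form a path of recorded wins from $w$ through $u$ and $v$ to $w'$.
> 5. Let the reference list be $M$ independent uniform items of $X$ if $M\le m$, and $X$ itself otherwise. To *test* an item, compare it with each entry of the list, counting a comparison with itself as a loss. Call it *weak* if its fraction of wins is below $q-\omega/2$, *strong* if it is above $q+\omega/2$, and *neutral* otherwise.
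> 6. Test $w$ and return it unless it is weak. Test $w'$ and return it unless it is strong. Then bisect the path, keeping a weak first end and a strong last end. Return any neutral item encountered. If the two ends become adjacent, return the weak end.

**Lemma 2.** *Split makes $O(m+mL/\log m)$ comparisons. It returns either an item or a partition with*

$$|P|\le k-1,\qquad |Q|\le m-k,\qquad |C|\le3m^{39/40}.$$

*With probability at least $1-3\cdot2^{-L}$, a returned item has error at most 2, and a returned partition satisfies $\max P\le t+2$ and $\min Q\ge t-2$.*

*Proof Sketch.* If inversions are rare, few low items exceed $t+1$. A low item that loses several random comparisons within $A$ is then at most $t+2$.

If inversions are frequent, many items lie within 1 of $t$ on each side of rank $k$. This implies that a neutral item has error at most 2. A weak item is at most $t+1$ and a strong item is at least $t-1$, so a weak item that beat a strong one also has error at most 2. See Appendix B.4. ∎

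### 4.4 Merge and Chain-Select

Merge summarizes $P$ and $Q$ by their pivots and applies these pivots to the small set $C$.

> **Algorithm 3: Merge$(P,C,Q,j,L)$**, where $1\le j\le|C|$
>
> 1. Run Chain on $P$ and compare every pivot with every item of $C$. Let $C^-$ contain the items of $C$ that lost at least once. If $|C^-|\ge j$, return the last pivot. Otherwise put $C_1=C\setminus C^-$ and $j'=j-|C^-|$.
> 2. Run the mirror of Chain on $Q$ and compare each of its pivots with every item of $C_1$. Let $C^+$ contain the items of $C_1$ that won at least once. If $|C^+|\ge|C_1|-j'+1$, return the last of these pivots.
> 3. Return the instance $(C_2,j')$, where $C_2=C_1\setminus C^+$.

**Lemma 3.** *Let $\alpha=\max\{\max P,C_{(j)}\}$ and $\beta=\min\{\min Q,C_{(j)}\}$. With probability at least $1-2\cdot2^{-L}$, Merge returns one of the following:*

- *an item of $P$ with value at least $\alpha-2$;*
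- *an item of $Q$ with value at most $\beta+2$;*
- *an instance in which every item $o$ of error at most 2 satisfies $\alpha-2\le x_o\le\beta+2$.*

*If $|P|,|Q|\le m$, it makes $O(L(|P|+|Q|+|C|\log m))$ comparisons.*

> **Algorithm 4: Chain-Select$(X,k,\delta)$**
>
> 1. Put $n=|X|$ and $L=\lceil\log_2(200/\delta)\rceil$.
> 2. While $|X|>\max\{m_0,L^2,n^{2/3}\}$, run Split$(X,k,L)$ and then Merge$(P,C,Q,k-|P|,L)$. If either returns an item, output it and stop. Otherwise replace $(X,k)$ by the instance returned by Merge.
> 3. Sort $X$ with error 2 and output its $k$-th item.

**Theorem 2.** *For every rank and every $\delta\in(0,1/3]$, Chain-Select is $(2,\delta)$-correct and makes $O(n\log(1/\delta))$ comparisons in the worst case.*

The proofs of Lemma 3 and Theorem 2 are in Appendices B.5 and B.6. Theorems 1 and 2 determine the complexity for all $2\le\tau<3$ and $\exp(-n^{1/3})\le\delta\le1/3$.

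## 5 Selection with Error 3

The expensive part of Chain-Select is running Chain on the large sets $P$ and $Q$. If one more unit of error is allowed, we can first replace $P$ by a small subset whose maximum is within 1 of $\max P$, and likewise for $Q$. Ajtai et al. (2015) used such subsets for maximum finding.

> **Algorithm 5: Sample-Select$(X,k,\delta)$**
>
> 1. Put $L=\lceil\log_2(200/\delta)\rceil$ and run Split$(X,k,L)$. If it returns an item, output it and stop.
> 2. Let $P'$ consist of the items that Thin leaves in $P$ and $\lceil L/\varepsilon\rceil$ independent uniform items of $P$, with $P'=\emptyset$ if $P=\emptyset$. Obtain $Q'$ from $Q$ by the mirror construction.
> 3. Run Merge$(P',C,Q',k-|P|,L)$. If it returns an item, output it. Otherwise solve the returned instance by Chain-Select with failure probability $\delta/2$.

Inputs of bounded size are sorted with error 2 instead.

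**Theorem 3.** *For every rank and $\exp(-n^{1/3})\le\delta\le1/3$, Sample-Select is $(3,\delta)$-correct and makes $O(n+n\log(1/\delta)/\log n)$ comparisons in the worst case.*

The proof is in Appendix B.7. Appendix B.2 also shows that $\Omega(n)$ comparisons are needed for any finite error, so we obtain the following.

**Corollary 1.** *Fix $r>0$ and let $\delta=n^{-r}$. For every rank, the optimal number of comparisons is $\Theta(n\log n)$ if $2\le\tau<3$, and $\Theta(n)$ if $\tau\ge3$.*

## 6 Conclusion

We determined the cost of confidence in selection with an adaptive adversarial comparator. At the optimal error 2, and at every error below 3, it is $\Theta(n\log(1/\delta))$ regardless of the rank. At error 3, polynomially small failure probability costs only a constant factor. The range $\delta<\exp(-n^{1/3})$ remains open. In the limit $\delta\to0$, it leads to the deterministic problem of finding a king.

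## Appendix A: Facts and Lemmas

**Lemma 4 (Hoeffding, 1963).** *Draw $s$ elements uniformly, with or without replacement, from a finite population in which a fraction $p$ is marked. The marked fraction of the sample is at least $p+\eta$ with probability at most $e^{-2s\eta^2}$. The same bound holds for its being at most $p-\eta$.*

**Lemma 5 (Ajtai et al., 2015, Theorem 4.2).** *A deterministic algorithm orders any $m$ items with at most $4m^{3/2}$ comparisons so that $x_u\le x_v+2$ whenever $u$ precedes $v$.*

The $k$-th item of this order has error at most 2. Indeed, at least $k$ values are at most its value plus 2, and at least $m-k+1$ values are at least its value minus 2.

**Lemma 6.** *Consider a group of $\gamma$ items and integers $\ell,\ell'\ge0$ with $\ell+\ell'\le\gamma$. With $O(\gamma)$ comparisons, one can mark $\ell$ items low and $\ell'$ other items high so that:*

- *every low item $u$ has at least $\gamma-\ell+1$ items $z\succeq u$ in the group;*
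- *every high item $v$ has at least $\gamma-\ell'+1$ items $z\preceq v$ in the group.*

*Proof.* Use the worst-case linear selection algorithm of Blum et al. (1973) to find the items $e$ and $e'$ of ranks $\ell$ and $\gamma-\ell'+1$. Then compare each with all other items. Skip $e$ if $\ell=0$ and $e'$ if $\ell'=0$.

Whenever two queried items are already related by $\succeq$, answer from this relation without asking the comparator. The relation then remains a partial order. At all times the answers agree with some linear order, so the linear worst-case bound applies.

Mark the items $u\preceq e$ low and the items $v\succeq e'$ high. They are the first $\ell$ and the last $\ell'$ items of any linear extension. The claims follow by transitivity through $e$ and $e'$. ∎

**Counting strike rounds.** Suppose items are deleted on reaching $R$ strikes, and the current size is $s\ge2$. While the size exceeds $s/2$, each round gives more than $s/6$ strikes. At most $sR$ more strikes can be given, so the size halves within $6R$ rounds. Starting from at most $m$ items, the number of rounds on sets of size at least 2 is therefore at most

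$$6R\lceil\log_2m\rceil. \tag{2}$$

With the parameters of Section 4.3, put $R=\lceil80(1+L/\log_2m)\rceil$. The routine **Thin** takes a set $S\subseteq X$. While $|S|>\sqrt\varepsilon\,m$, it runs a strike round and deletes the items with $R$ strikes.

**Lemma 7.** *Thin makes at most $Rm$ comparisons. Let $E\subseteq S$ be fixed before the call, with $|E|\le4\varepsilon m$. With probability at least $1-2^{-L}$, every deleted item has lost to an item of $S\setminus E$.*

*Proof.* Each comparison gives a strike, and each item receives at most $R$ strikes. In any round, the partner of a fixed item lies in $E$ with conditional probability at most $4\varepsilon m/(\sqrt\varepsilon\,m-1)\le5\sqrt\varepsilon$. By (2), this happens in at least $R$ rounds with probability at most

$$\binom{6R\lceil\log_2m\rceil}{R}(5\sqrt\varepsilon)^R\le\big(30e\lceil\log_2m\rceil\,m^{-1/40}\big)^R\le m^{-R/80}.$$

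A union bound over the items gives $m^{1-R/80}\le2^{-L}$. ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Proposition 1

Our comparators repeat their answer on a repeated query, so we may assume that no pair is queried twice. The algorithm's coins are part of the probability space and are held fixed in every map below. Put

$$D=24d,\qquad H=4D^2,\qquad \nu=\frac1{2000D^3},\qquad K=\binom{2D}{D}\le4^D.$$

The assumption on $d$ gives $n\ge500D^3$.

**The reference comparator.** Item $v$ has the fixed *color* $c(v)=v\bmod3$. It also has two random attributes, all drawn independently:

- a *type* $\theta(v)=(a(v),h(v),s(v))$, uniform in $\mathbb Z_3\times\mathbb Z_3\times\{1,\dots,2D\}$;
- a *flag* $\phi(v)$, which is empty with probability $1-\nu$ and is otherwise a uniform $D$-element subset of $\{1,\dots,2D\}$.

An item is *flagged* if its flag is nonempty. We say that $u$ *covers* $v$ if $a(u)=c(v)$ and $h(u)=h(v)+1$. Two items cannot cover each other.

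The *degree* of an item is its number of comparisons so far. In a given comparison, an item is *light* if its degree beforehand is less than $D$, and *heavy* otherwise. The reference comparator uses the first applicable rule below.

- **R1.** If one item $u$ covers the other item $v$ and $s(u)\in\phi(v)$, then $u$ wins.
- **R2.** If both items are light, color $i+1$ beats color $i$. Within a color, the smaller index wins.
- **R3.** If both items are heavy and one covers the other, the covering item wins.
- **R4.** The item of smaller degree wins, with ties broken by index.

This comparator is legal when all values are equal. Let $N$ be the number of comparisons, $F$ the number of flagged items, and $o$ the output. By Markov's inequality, the event

$$\mathcal E_0=\{N\le dn,\ F\le4\nu n\}$$

has probability at least $1-1/2-1/4=1/4$.

**Step 1: the output may be flagged.** Let

$$\mathcal E_1=\{N\le dn,\ F\le4\nu n+1,\ o\text{ is flagged}\}.$$

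Take an outcome in $\mathcal E_0$ in which $o$ is unflagged. Let $J$ be the lexicographically first $D$-element set that avoids $s(u)$ for each of the first $D$ opponents $u$ of $o$. Change $\phi(o)$ to $J$.

This leaves the run unchanged. The only comparisons that could be affected are those in which some $u$ covers $o$ and $s(u)\in J$. By the choice of $J$, the item $o$ is heavy in such a comparison. Originally R1 did not apply, because $o$ was unflagged and does not cover $u$. So $u$ already won, by R3 if it was heavy and by R4 if it was light.

The map is injective, since erasing the flag of the output reverses it. Its image lies in $\mathcal E_1$, and it multiplies probabilities by at least $\nu/K$. Outcomes of $\mathcal E_0$ with a flagged output already lie in $\mathcal E_1$. One of these two parts of $\mathcal E_0$ has probability at least $1/8$, so

$$\mathbb P(\mathcal E_1)\ge\frac{\nu}{8K}. \tag{3}$$

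**Step 2: many items can hide the maximum.** Call an item *fresh* through a given comparison if it is unflagged and, in each of its comparisons up to and including that one, it was light and its opponent was not both light and flagged.

The outcomes of these comparisons do not depend on the fresh item's type. Against a heavy opponent it wins, by R1 or R4. Against a light unflagged opponent, R2 decides.

Fix an outcome in $\mathcal E_1$. Call an item *spoiled* if it is flagged, has final degree greater than $H$, or is among the first $H$ opponents of a flagged item. Since $F\le n/(250D^3)$, the number of spoiled items is at most

$$\frac{2dn}H+(H+1)F\le\frac n{48D}+\frac n{50D}\le\frac n{24D}.$$

Call an item $y$ *hidden* if it satisfies all of the following:

- $c(y)=a(o)+1$;
- its final degree is at most $D$;
- it is neither spoiled nor among the first $D$ opponents of a spoiled item.

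At least $n/4$ items have the required color. The second condition excludes at most $2dn/D=n/12$ items. The third excludes at most $(D+1)n/(24D)\le n/12$. Hence at least $n/12$ items are hidden.

*Claim. If $y$ is hidden and $v$ beat $y$, then $v$ was fresh through that comparison. Moreover, $v$ never lost to a flagged item $z$ with $a(z)=a(o)$.*

Since $y$ is unflagged and always light, it can lose only by R2. So $v$ was light, and $c(v)\ne a(o)$. Because $y$ is among the first $D$ opponents of $v$, the item $v$ is not spoiled. It is therefore unflagged and never met a light flagged item. This proves freshness.

Now suppose that a flagged item $z$ with $a(z)=a(o)$ beat $v$. It does not cover $v$, so it won by R2 or R4. The final degree of $v$ is at most $H$, so in either case the degree of $z$ was then less than $H$. This would make $v$ spoiled, which proves the claim.

**Step 3: values fixed in advance.** Draw the following independently:

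- the flags $\phi$ and two type arrays $\theta,\theta'$;
- a uniform item $y$;
- a uniform *key* $(c^*,a^*,h^*,J^*)$, with $c^*,a^*,h^*\in\mathbb Z_3$ and $J^*$ a $D$-element subset of $\{1,\dots,2D\}$.

There are $27K$ keys. Let $\Theta^*=\{(c^*,h^*+1,s):s\in J^*\}$. This set contains a fraction $1/18$ of all types. Set $x_y=2$. For $v\ne y$, using the array $\theta$, set

$$x_v=\begin{cases}1,&\theta(v)\in\Theta^*,\\-1,&(c(v),a(v),h(v),\phi(v))=(c^*,a^*,h^*,J^*),\\0,&\text{otherwise.}\end{cases}$$

The first two cases are disjoint because they require different values of $h(v)$.

The comparator follows R1–R4, initially with types $\theta$. When an item $v$ beats $y$ and is fresh through that comparison, the comparator uses $\theta'(v)$ as its type from then on. The value $x_v$ does not change. If a prescribed answer would violate (1), the comparator answers truthfully instead. Thus it is always legal.

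Consider the *unchecked run*, in which this last correction is omitted. It does not depend on the key. Let $S$ be the set of items whose type is replaced in this run. Obtain $(\bar\theta,\bar\theta')$ from $(\theta,\theta')$ by exchanging the two types of each item in $S$.

Until its replacement, an item of $S$ is fresh, so its type affects no answer. The unchecked run is therefore the reference run with attributes $(\bar\theta,\phi)$. Given $\phi$, $y$ and the coins, we can recover $S$ from $\bar\theta$ and undo the exchange. The map $(\theta,\theta')\mapsto(\bar\theta,\bar\theta')$ is thus an injection of a finite set into itself, hence a bijection. It follows that $\bar\theta$ and $\bar\theta'$ are independent and uniform, and are independent of $\phi$, $y$, the key and the coins.

Let $\mathcal E^*$ be the event that:

1. the reference run with $(\bar\theta,\phi)$ lies in $\mathcal E_1$;
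2. $y$ is hidden in this run;
3. the key equals $(c(o),a(o),h(o),\phi(o))$, with types read from $\bar\theta$;
4. $\bar\theta'(v)\in\Theta^*$ for each of the at most $D$ items $v$ that beat $y$.

By independence, (3) and Step 2,

$$\mathbb P(\mathcal E^*)\ge\frac\nu{8K}\cdot\frac1{12}\cdot\frac1{27K}\cdot18^{-D}\ge\frac{288^{-D}}{5\,184\,000\,D^3}\ge e^{-170d}.$$

On $\mathcal E^*$, the claim shows that $S$ is exactly the set of items that beat $y$. Each has $\theta(v)=\bar\theta'(v)\in\Theta^*$ and hence value 1. Flagged items lie outside $S$, so $\theta$ and $\bar\theta$ agree on them. Since $o$ is flagged and $y$ is not, we get $x_o=-1$.

It remains to check that the unchecked run is legal on $\mathcal E^*$. An answer can violate (1) in only two ways.

- *The item $y$ loses to an item of value at most 0.* This is impossible, since all items that beat $y$ have value 1.
- *An item $u$ of value 1 loses to an item $z$ of value $-1$.* If $u\notin S$, then $u$ covers $z$ and $s(u)\in\phi(z)$, so $u$ wins by R1. If $u\in S$, the claim excludes the loss, because $z$ is flagged and $a(z)=a(o)$.

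So on $\mathcal E^*$ the actual run equals the unchecked run, and its error is $x_y-x_o=3$. The values and the comparator were drawn independently of the algorithm's coins. By averaging, some fixed choice gives error 3 with probability at least $e^{-170d}$. ∎

### B.2 Proof of Theorem 1

By mirroring, assume $k\ge(n+1)/2$, so that $k\ge2$. A selection algorithm solves maximum finding on $k$ items if we add $n-k$ dummy items with much larger values. Comparisons involving dummies can be simulated, and a dummy output is already a failure. It therefore suffices to treat the maximum, at the loss of a constant factor.

Let $d=\lfloor\min\{\log(1/\delta),n^{1/3}\}/200\rfloor$. If $d\ge1$, then $\delta<e^{-170d}$. By Proposition 1, the expected number of comparisons exceeds $dn/2$ for some input and comparator.

If $d=0$, a linear bound suffices. Suppose the algorithm makes at most $n/100$ comparisons in expectation when all values are 0 and ties are decided by index. A uniformly random item is neither compared nor output with probability at least $1-1/50-1/n>1/3$. On this event, raising its value to $\tau+1$ leaves the run unchanged and makes it fail. This contradiction holds for every finite $\tau$. ∎

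### B.3 Proof of Lemma 1

A round on $s$ items gives $\lfloor s/2\rfloor$ strikes and makes $\lfloor s/2\rfloor+s-1\le3\lfloor s/2\rfloor$ comparisons. At most $L|S|$ strikes are given in total, which bounds the cost. The number of pivots is bounded by (2), plus one for a final single item. An item survives a round only by beating its pivot, so each pivot has beaten all earlier ones.

Let $y$ be a maximum item and let $G=\{v:x_v\ge x_y-1\}$. By (1), $y$ loses only to items of $G$. Consider

$$Z=2^{\text{strikes of }y}\cdot\mathbb 1\{\text{no pivot so far lies in }G\},$$

stopped when $y$ is deleted.

Suppose a fraction $\rho$ of the current set lies in $G$. Since $y\in G$, its partner lies in $G$ with probability at most $\rho$. The pivot is drawn afterwards and misses $G$ with probability $1-\rho$. The round therefore multiplies $Z$ in expectation by at most $(1+\rho)(1-\rho)\le1$.

If no pivot ever lies in $G$, then $y$ was deleted for having $L$ strikes, and the final value of $Z$ is $2^L$. By Markov's inequality, this has probability at most $2^{-L}$. ∎

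### B.4 Proof of Lemma 2

**Sizes.** We have $|A|\le\max\{0,k-\varepsilon m\}\le k-1$ and $|B|\le m-k$. A group of size $\gamma$ has at most $2\varepsilon\gamma+2\le3\varepsilon\gamma$ unmarked items. Hence

$$|C|\le3\varepsilon m+2\sqrt\varepsilon\,m\le3m^{39/40}.$$

**Cost.** Steps 1 and 2 cost $O(m)$. Step 3 costs $O(m+mL/\log m)$ by Lemma 7. Step 4 costs $O(g^{3/2})=O(m)$, since $g=O(m^{0.65})$.

The path has at most $4g$ entries, so the tests cost $O(\min\{M,m\}\log m)$. Here $M=O(L^3m^{0.55})$. The cost of the tests is thus $O(m)$ if $L\le m^{1/10}$, and $O(m\log m)=O(mL/\log m)$ otherwise.

**Good events.** Define

$$A^{\mathrm{bad}}=\{u\in A:x_u>t+1\},\qquad B^{\mathrm{bad}}=\{v\in B:x_v<t-1\},$$

$$W^+=\{v:\operatorname{rank}(v)>k,\ x_v\le t+1\},\qquad W^-=\{v:\operatorname{rank}(v)<k,\ x_v\ge t-1\}.$$

We use four events.

**(a)** *Every group contains at least $\ell$ items of rank below $k$ and at least $\ell'$ items of rank above $k$.*

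The population fractions are $q-1/m$ and $1-q$. Lemma 4 with $\eta=\varepsilon/2$ bounds the failure probability by $2me^{-L/(2\varepsilon)}$.

**(b)** *If $A^{\mathrm{bad}}$ or $B^{\mathrm{bad}}$ has more than $4\varepsilon m$ items, then there are at least $2\varepsilon^2m$ inversions.*

Condition on Step 1 and suppose $|A^{\mathrm{bad}}|>4\varepsilon m$. Of the $k$ items of rank at most $k$, at most $k-|A^{\mathrm{bad}}|$ lie in $A$ and at most $3\varepsilon m$ are unmarked. So at least $\varepsilon m$ lie in $B$, and they must lose to every item of $A^{\mathrm{bad}}$. Each drawn pair is therefore a forced inversion with probability at least $4\varepsilon^2$. The case of $B^{\mathrm{bad}}$ is symmetric. By Lemma 4, (b) fails with probability at most $2e^{-2\varepsilon^4m}$.

**(c)** *For each $W\in\{W^+,W^-\}$ with $|W|\le\omega m$, fewer than $2\varepsilon^2m$ drawn pairs contain an item whose group meets $W$.*

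Such groups hold at most $2g\omega m=\varepsilon^2m/2$ items. Each pair contains one of them with probability at most $\varepsilon^2$. So (c) fails with probability at most $2e^{-2\varepsilon^4m}$.

**(d)** *In the reference list, the fractions of values that are $<t-1$, $<t$, $\le t$ and $\le t+1$ are each within $\omega/4$ of the corresponding fractions in $X$.*

This fails with probability at most $8e^{-M\omega^2/8}\le8e^{-L/(8\varepsilon)}$.

We have $\varepsilon^4m\ge L/\varepsilon$ and $1/\varepsilon=m^{1/20}$. For $m\ge m_0$, all four events therefore hold with probability at least $1-2^{-L}$. Assume that they do.

**Case 1: few inversions.** By (b), both bad sets have at most $4\varepsilon m$ items. Apply Lemma 7 with $E=A^{\mathrm{bad}}$. Except with probability $2^{-L}$, every item of $P$ has lost to an item of value at most $t+1$. Hence $\max P\le t+2$. Symmetrically, $\min Q\ge t-2$ except with probability $2^{-L}$.

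**Case 2: many inversions.** By (a), Lemma 6 and the pigeonhole principle,

$$\begin{aligned}&\text{every low item }u\text{ has some }z\succeq u\text{ of rank below }k,\\&\text{every high item }v\text{ has some }z\preceq v\text{ of rank above }k.\end{aligned} \tag{4}$$

Each inversion thus extends, within its two groups, to a path of wins from an item of rank below $k$ to an item of rank above $k$.

At some step of this path, an item of rank at most $k$ beats an item of rank above $k$. By (1), the loser lies in $W^+$. At some step, an item of rank below $k$ beats an item of rank at least $k$. The winner lies in $W^-$.

So the two groups of every inversion together meet both $W^+$ and $W^-$. By (c), both sets have more than $\omega m$ items. Consequently,

$$|\{x<t-1\}|\le(q-\omega)m,\qquad |\{x\le t+1\}|\ge(q+\omega)m.$$

We also have $|\{x<t\}|\le qm\le|\{x\le t\}|$. Let $f$ be the fraction of wins of a tested item $z$. By (1) and (d),

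$$\begin{aligned}x_z<t-1&\ \Rightarrow\ f\le q+\omega/4,&\qquad x_z<t-2&\ \Rightarrow\ f\le q-3\omega/4,\\ x_z>t+1&\ \Rightarrow\ f\ge q-\omega/4,&\qquad x_z>t+2&\ \Rightarrow\ f\ge q+3\omega/4.\end{aligned}$$

Hence a strong item has value at least $t-1$, a weak item has value at most $t+1$, and a neutral item has error at most 2.

By (4) and Lemma 5, $x_w\le t+2$ and $x_{w'}\ge t-2$. So $w$ has error at most 2 unless it is weak, and $w'$ has error at most 2 unless it is strong. Otherwise bisection returns a neutral item or a weak item that beat a strong one. The latter has value in $[t-2,t+1]$. ∎

### B.5 Proof of Lemma 3

The cost follows from Lemma 1. Assume that both calls of Chain succeed, which has probability at least $1-2\cdot2^{-L}$. An empty set produces no pivots and removes nothing.

Consider Step 1. The last pivot has beaten all other pivots, and every item of $C_1$ has beaten all pivots. These items therefore have value at least $\max P-2$. There are two cases.

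- Suppose $C^-$ contains an item of value at least $C_{(j)}$. Then some pivot has value at least $C_{(j)}-1$. So the last pivot and all of $C_1$ have value at least $\alpha-2$. This case occurs whenever $|C^-|\ge j$, which proves the first alternative of the lemma.
- Otherwise all removed values are below $C_{(j)}$, so $(C_1)_{(j')}=C_{(j)}$.

If Step 1 does not return an item, then in both cases

$$v\in C_1\ \text{ and }\ x_v\ge(C_1)_{(j')}-2\quad\Longrightarrow\quad x_v\ge\alpha-2. \tag{5}$$

Moreover, $(C_1)_{(j')}\le C_{(j)}$, because at least $j'$ of the $j$ smallest items remain.

Apply the mirror argument to Step 2. A returned pivot has value at most $\min\{\min Q,(C_1)_{(j')}\}+2\le\beta+2$. If no pivot is returned, then $(C_2)_{(j')}\ge(C_1)_{(j')}$, and

$$v\in C_2\ \text{ and }\ x_v\le(C_2)_{(j')}+2\quad\Longrightarrow\quad x_v\le\beta+2. \tag{6}$$

An item of error at most 2 for $(C_2,j')$ satisfies the premises of both (5) and (6). ∎

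### B.6 Proof of Theorem 2

Consider an iteration on $m$ items with target $t=X_{(k)}$. Suppose Split returns a partition, and put $j=k-|P|$. The size bounds of Lemma 2 give $1\le j\le|C|$.

The set $P$ and the $j$ smallest items of $C$ together contain $k$ items. The set $Q$ and the $|C|-j+1$ largest items of $C$ together contain $m-k+1$ items. Hence

$$\alpha\ge t\ge\beta. \tag{7}$$

Suppose the guarantees of Lemmas 2 and 3 hold. An item returned by Split has error at most 2. An item that Merge returns from $P$ has value in $[\alpha-2,t+2]$, and one from $Q$ has value in $[t-2,\beta+2]$. By (7), both have error at most 2. If Merge returns an instance, then by (7) every item of error at most 2 for that instance has error at most 2 for $(X,k)$.

Each iteration reduces the size from $m$ to at most $3m^{39/40}\le m^{0.98}$. Since $0.98^{21}<2/3$, there are at most 21 iterations. Each fails with conditional probability at most $5\cdot2^{-L}$, and the final sort never fails. The total failure probability is at most $105\cdot2^{-L}\le\delta$.

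Each iteration costs $O(mL)$. The final set has size $m\le n$ with $m\le\max\{m_0,L^2,n^{2/3}\}$, so sorting it costs at most $4m^{3/2}=O(nL)$. Finally, $L=O(\log(1/\delta))$. ∎

### B.7 Proof of Theorem 3

For large $n$, the assumption on $\delta$ gives $L\le\sqrt n$. So Lemmas 2 and 7 apply with $m=n$.

Suppose $P\ne\emptyset$ and let $E=\{v\in P:x_v\ge\max P-1\}$. A maximum item of $P$ can lose only to items of $E$.

- If $|E|\le4\varepsilon n$, Lemma 7 shows that this item survives Thin except with probability $2^{-L}$.
- If $|E|>4\varepsilon n$, the sample misses $E$ with probability at most $(1-4\varepsilon)^{L/\varepsilon}\le2^{-L}$.

Thus $\max P'\ge\max P-1$ except with probability $2^{-L}$. Symmetrically, $\min Q'\le\min Q+1$.

By (7), the quantities of Lemma 3 for $(P',C,Q')$ then satisfy $\alpha\ge t-1$ and $\beta\le t+1$. We still have $\max P'\le t+2$ and $\min Q'\ge t-2$. Each alternative of Lemma 3 therefore leads to an output in $[t-3,t+3]$. The total failure probability is at most $7\cdot2^{-L}+\delta/2\le\delta$.

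Split and the two calls of Thin cost $O(n+nL/\log n)$. The sets $P'$, $C$ and $Q'$ have size $O(n^{39/40})$. Merge and the final call of Chain-Select therefore cost $O(n^{39/40}L\log n)=O(nL/\log n)$. ∎
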